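\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bone}{\boldsymbol{1}}
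\newcommand{\bzero}{\boldsymbol{0}}

\title{Mutual asymptotic independence of nonsingular\\
Gaussian copulas: an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a nonsingular Gaussian model, one extreme component is unlikely to be
accompanied by a second, yet several extreme components may carry a further one
with them. Das and Fasen-Hartmann introduced \emph{mutual asymptotic
independence} to exclude this behavior. They showed that a Gaussian copula with
positive-definite correlation matrix $\Sigma$ has this property exactly when
$\Sigma_S^{-1}\bone>\bzero$ for every principal submatrix $\Sigma_S$. Their proof
rests on quadratic programming and sharp asymptotics for Gaussian tails. In this
paper, we give a short proof that uses neither. Sufficiency follows from one
translation of the normal density. For necessity, we show that on a minimal index
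set violating the condition, some component has positive regression coefficients
on the others, with sum at least one. Its conditional exceedance probability is
then at least $1/2$ at every quantile level from the median upward. The same
argument covers \emph{$k$-wise asymptotic independence}.
\end{abstract}

\section{Introduction}\label{sec:intro}

A basic question about a multivariate model is whether extreme values in some of
its components make an extreme value in another component likely. For a bivariate
normal vector $(X_1,X_2)$ with standard marginals and correlation below one,
Sibuya \cite{sibuya} found that
\begin{equation}\label{eq:sibuya}
  \P(X_1>t\mid X_2>t)\to 0,\qquad t\to\infty,
\end{equation}
a property known as \emph{asymptotic independence}. The rate at which joint tails
decay is measured by the coefficient of tail dependence of Ledford and Tawn
\cite{ledfordtawn} and, in any dimension, by the tail order of Hua and Joe
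\cite{huajoe}.

With three or more components, \eqref{eq:sibuya} can hold for every pair and still
fail once we condition on several components being large. Das and Fasen-Hartmann
\cite{DF} call a random vector \emph{mutually asymptotically independent} if no
such failure occurs. Their central result \cite[Theorem 3.9]{DF} says that a
Gaussian copula with positive-definite correlation matrix $\Sigma$ has this
property if and only if
\begin{equation}\label{eq:savage}
  \Sigma_S^{-1}\bone>\bzero
\end{equation}
for every non-empty index set $S$. For a single set $S$, \eqref{eq:savage} is the
hypothesis of the multivariate Mills' ratio of Savage \cite{savage}.

The proof in \cite{DF}, which is the only one we know of, first determines the
exact asymptotics of each joint tail probability and then compares them. It uses
the solution of the quadratic program
$\min_{\bx\ge\bone}\bx^\top\Sigma_S^{-1}\bx$ from Hashorva and H\"usler \cite{HH},
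a Schur complement comparison of these minima for different $S$, and a tail
expansion for Gaussian copulas from \cite{DFheavy}. That expansion depends in turn
on the Gaussian tail asymptotics of Hashorva \cite{hashorva} and on a refined
expansion of normal quantiles.

We show that none of these tools is needed. Our proof consists of two
observations:
\begin{enumerate}[(i)]
\item If \eqref{eq:savage} holds for $S$, translating the density writes each
conditional exceedance probability in $S$ as a fraction whose numerator tends to
zero and whose denominator is bounded away from zero.
\item If $S$ is a minimal set for which \eqref{eq:savage} fails, then one normal
component in $S$ is a combination of the others, with positive weights of total at
least one, plus independent symmetric noise. When the others exceed $t\ge0$, it
does so too with probability at least $1/2$.
\end{enumerate}
Only the normal density, linear regression and dominated convergence are used.

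The translation in (i) is the classical first step towards Mills' ratio, as in
\cite{savage}. The description of an inverse covariance matrix by regression
coefficients is also standard; see Stevens \cite{stevens}. Sums of regression
coefficients are already compared with one in the solution of the quadratic
program \cite{HH,hashorva}, and conditions of the type \eqref{eq:savage} on all
principal submatrices occur in linear complementarity theory \cite{PC}. The step
we add is the positivity of the individual weights in (ii), which replaces the
tail asymptotics by an inclusion of events.

The paper is organized as follows. In Section~\ref{sec:mai} we state the
characterization and the two estimates behind it, and illustrate them by examples.
In Section~\ref{sec:kwise} we apply these estimates to $k$-wise asymptotic
independence, and we conclude in Section~\ref{sec:concl}. The proofs are collected
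in the Appendix; Appendix~\ref{app:A} contains the entire proof of the
characterization.

\subsection*{Notations}
Let $d\ge2$ and $\I_d=\{1,\ldots,d\}$. For $S\subseteq\I_d$, we write $\bx_S$ and
$\Sigma_S$ for the subvector and the principal submatrix indexed by $S$; entries
keep their original indices. The vectors $\bzero$ and $\bone$ have the dimension
required by the context, and inequalities between vectors hold in every component.
We write $\E[Y;A]$ for the integral of $Y$ over the event $A$.

Throughout, $\Sigma\in\R^{d\times d}$ is a positive-definite correlation matrix,
$\bX\sim N(\bzero,\Sigma)$, and the Gaussian copula $C^\Sigma$ is the copula of
$\bX$. With $\Phi$ the standard normal distribution function and
$\overline\Phi=1-\Phi$, we set
\[
  \bh^S:=\Sigma_S^{-1}\bone\quad(\emptyset\ne S\subseteq\I_d),
  \qquad t_u:=\Phi^{-1}(1-u)\quad(0<u<1).
\]
Thus $t_u\ge0$ for $u\le1/2$, and $t_u\to\infty$ as $u\downarrow0$.

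\section{Mutual asymptotic independence}\label{sec:mai}

Let $\bZ\in\R^d$ be a random vector with continuous marginal distribution
functions $F_1,\ldots,F_d$. The survival copula of $\bZ_S$ is
\[
  \widehat C_S(u_j:j\in S)=\P\big(F_j(Z_j)>1-u_j\ \ \forall\,j\in S\big).
\]
For $|S|\ge2$ and $\ell\in S$ we put, with the convention $0/0:=0$,
\[
  R_{S,\ell}(u):=\frac{\widehat C_S(u,\ldots,u)}
  {\widehat C_{S\setminus\{\ell\}}(u,\ldots,u)},\qquad 0<u<1.
\]

\begin{definition}[Mutual asymptotic independence, \cite{DF}]\label{def:mai}
The vector $\bZ$, or its copula, is \emph{mutually asymptotically independent} if
$R_{S,\ell}(u)\to0$ as $u\downarrow0$ whenever $\ell\in S\subseteq\I_d$ and
$|S|\ge2$.
\end{definition}

If $\bZ$ has copula $C^\Sigma$, then $(F_j(Z_j))_{j\in\I_d}$ is distributed as
$(\Phi(X_j))_{j\in\I_d}$. Hence, with $T=S\setminus\{\ell\}$ and $t=t_u$,
\begin{equation}\label{eq:R}
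  R_{S,\ell}(u)=\frac{\P(\bX_S>t\bone)}{\P(\bX_T>t\bone)}
  =\P(X_\ell>t\mid \bX_T>t\bone).
\end{equation}
Our goal is the following result.

\begin{theorem}[Das and Fasen-Hartmann {\cite[Theorem 3.9]{DF}}]\label{thm:main}
Suppose $\bZ\in\R^d$ has continuous marginals and Gaussian copula $C^\Sigma$,
where $\Sigma$ is positive definite. Then $\bZ$ is mutually asymptotically
independent if and only if $\Sigma_S^{-1}\bone>\bzero$ for every non-empty
$S\subseteq\I_d$.
\end{theorem}

The two directions of the theorem come from the two parts of the next proposition.
Both results are proved in Appendix~\ref{app:A}.

\begin{proposition}\label{prop:two}
Consider a Gaussian copula $C^\Sigma$ with $\Sigma$ positive definite, and let
$\ell\in S\subseteq\I_d$ with $|S|\ge2$.
\begin{enumerate}[(a)]
\item If $\bh^S>\bzero$, then $R_{S,\ell}(u)\to0$ as $u\downarrow0$.
\item If $h^S_\ell\le0$, while $\bh^V>\bzero$ for every non-empty
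$V\subsetneq S$, then
\[
  R_{S,\ell}(u)\ge\tfrac12\qquad\text{for all } u\in(0,\tfrac12].
\]
\end{enumerate}
\end{proposition}

\begin{remark}\mbox{}
\begin{enumerate}[(a)]
\item The boundary case $h_\ell^S=0$ is included in
Proposition~\ref{prop:two}(b) and needs no separate argument.
\item In risk management terms, $R_{S,\ell}(u)$ is the conditional tail
probability of \cite[Section~5]{DF}: the chance that $Z_\ell$ exceeds its
Value-at-Risk at level $1-u$, given that all other risks in $S$ exceed theirs.
Proposition~\ref{prop:two}(b) bounds it at each fixed level $1-u\ge1/2$, as well
as in the limit.
\end{enumerate}
\end{remark}

\subsection{Examples}

In dimension three, only $S=\I_3$ can violate \eqref{eq:savage}, because
$\bh^{\{i,j\}}=(1+\Sigma_{ij})^{-1}\bone>\bzero$. The first example explains a
known threshold in terms of regression.

\begin{example}
As in \cite[Example 3.12]{DF}, let $d=3$, $\Sigma_{12}=\rho$ and
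$\Sigma_{13}=\Sigma_{23}=\sqrt2\rho$, where $D:=1+\rho-4\rho^2>0$, so that
$\Sigma$ is positive definite. Then
\[
  \Sigma^{-1}\bone
  =D^{-1}\big(1-\sqrt2\rho,\ 1-\sqrt2\rho,\ 1+\rho-2\sqrt2\rho\big)^\top,
  \qquad
  X_3=\frac{\sqrt2\rho}{1+\rho}\,(X_1+X_2)+\varepsilon,
\]
with $\varepsilon$ centered normal and independent of $(X_1,X_2)$. Since
$\sqrt2\rho<1$, mutual asymptotic independence fails exactly when
$\rho\ge1/(2\sqrt2-1)$, that is, when the two regression weights add up to at
least one. For these $\rho$ we have $\P(X_3>t\mid X_1>t,X_2>t)\ge1/2$ for all
$t\ge0$.
\end{example}

The second example shows that the constant $1/2$ in
Proposition~\ref{prop:two}(b) cannot be increased. It uses the bound
\begin{equation}\label{eq:tail}
  \overline\Phi(t+\delta)\le e^{-t\delta}\,\overline\Phi(t),\qquad t,\delta\ge0,
\end{equation}
obtained by integrating $e^{-(y+\delta)^2/2}\le e^{-t\delta}e^{-y^2/2}$ over
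$y\ge t$.

\begin{example}
Let $X_1,X_2\sim N(0,1)$ and $\varepsilon\sim N(0,1/2)$ be independent, and put
$X_3=(X_1+X_2)/2+\varepsilon$. Here $\Sigma^{-1}\bone=(1,1,0)^\top$, so
Proposition~\ref{prop:two}(b) applies with $S=\I_3$ and $\ell=3$. Let $t\ge0$ and
$\delta>0$. If $X_3>t$, then $\max(X_1,X_2)>t+\delta$ or $\varepsilon>-\delta$.
By \eqref{eq:tail},
\[
  \tfrac12\le\P(X_3>t\mid X_1>t,X_2>t)\le 2e^{-t\delta}+\P(\varepsilon>-\delta).
\]
Letting $t\to\infty$ and then $\delta\downarrow0$ shows that
$R_{\I_3,3}(u)\to1/2$ as $u\downarrow0$.
\end{example}

\section{\texorpdfstring{$k$}{k}-wise asymptotic independence}\label{sec:kwise}

Limiting the size of the index sets in Definition~\ref{def:mai} gives a scale of
weaker properties.

\begin{definition}[$k$-wise asymptotic independence, \cite{DF}]
Let $k\in\{2,\ldots,d\}$. The vector $\bZ$, or its copula, is \emph{$k$-wise
asymptotically independent} if $R_{S,\ell}(u)\to0$ as $u\downarrow0$ whenever
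$\ell\in S\subseteq\I_d$ and $2\le|S|\le k$.
\end{definition}

Proposition~\ref{prop:two} characterizes this property too. Since its lower bound
involves no limit, the property can be certified at a single level $u$.

\begin{corollary}\label{cor:kwise}
For $\Sigma$ positive definite and $k\in\{2,\ldots,d\}$, the following statements
about $C^\Sigma$ are equivalent.
\begin{enumerate}[(i)]
\item $C^\Sigma$ is $k$-wise asymptotically independent.
\item There is a $u\in(0,1/2]$ such that $R_{S,\ell}(u)<1/2$ whenever
$\ell\in S\subseteq\I_d$ and $2\le|S|\le k$.
\item $\Sigma_S^{-1}\bone>\bzero$ for all $S\subseteq\I_d$ with $1\le|S|\le k$.
\end{enumerate}
\end{corollary}

Das and Fasen-Hartmann also showed that Gaussian copulas separate all levels of
this scale, and they base their worst-case results on risk contagion on this fact.
In Appendix~\ref{app:B} we verify their construction without tail expansions.

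\begin{theorem}[Das and Fasen-Hartmann {\cite[Section 4]{DF}}]\label{thm:sep}
Let $2\le k\le d-1$, let $T\subset\I_d$ have $k$ elements, and let
$\ell\in\I_d\setminus T$. For a suitable positive-definite $\Sigma$, the copula
$C^\Sigma$ is $k$-wise but not $(k+1)$-wise asymptotically independent, and
\begin{equation}\label{eq:sep}
  \lim_{u\downarrow0}
  \frac{\widehat C_{T\cup\{\ell\}}(u,\ldots,u,xu)}{\widehat C_T(u,\ldots,u)}=1
  \qquad\text{for every }x>0,
\end{equation}
where $xu$ is the argument with index $\ell$.
\end{theorem}

\section{Conclusion}\label{sec:concl}

We have obtained the characterization of mutual and $k$-wise asymptotic
independence for nonsingular Gaussian copulas without finding the decay rate of
any joint tail. The proof also identifies the cause of every failure: some normal
component equals a positive combination of others, with total weight at least one,
plus independent noise. We do not reprove the exact tail orders of
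\cite[Proposition 3.10]{DF}, which are finer information than the characterization
requires.

\begin{thebibliography}{99}

\bibitem{DFheavy}
Das, B. and Fasen-Hartmann, V. (2024). On heavy-tailed risks under Gaussian
copula: the effects of marginal transformation. \emph{J. Multivariate Anal.}
\textbf{202}. arXiv:2304.05004.

\bibitem{DF}
Das, B. and Fasen-Hartmann, V. (2024). Asymptotic independence in higher
dimensions and its implications on risk management. arXiv:2406.19186. Published as:
Asymptotic independence in more than two dimensions and its implications on risk
management, \emph{Canad. J. Statist.} (2025), e70036. Our citations refer to the
arXiv text.

\bibitem{hashorva}
Hashorva, E. (2005). Asymptotics and bounds for multivariate Gaussian tails.
\emph{J. Theoret. Probab.} \textbf{18}, 79--97.

\bibitem{HH}
Hashorva, E. and H\"usler, J. (2002). On asymptotics of multivariate integrals
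with applications to records. \emph{Stoch. Models} \textbf{18}, 41--69.

\bibitem{huajoe}
Hua, L. and Joe, H. (2011). Tail order and intermediate tail dependence of
multivariate copulas. \emph{J. Multivariate Anal.} \textbf{102}, 1454--1471.

\bibitem{ledfordtawn}
Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in
multivariate extreme values. \emph{Biometrika} \textbf{83}, 169--187.

\bibitem{PC}
Pang, J.-S. and Chandrasekaran, R. (1985). Linear complementarity problems
solvable by a polynomially bounded pivoting algorithm. \emph{Math. Programming
Stud.} \textbf{25}, 13--27.

\bibitem{savage}
Savage, I. R. (1962). Mills' ratio for multivariate normal distributions.
\emph{J. Res. Nat. Bur. Standards Sect. B} \textbf{66}, 93--96.

\bibitem{sibuya}
Sibuya, M. (1960). Bivariate extreme statistics, I. \emph{Ann. Inst. Statist.
Math.} \textbf{11}, 195--210.

\bibitem{stevens}
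Stevens, G. V. G. (1998). On the inverse of the covariance matrix in portfolio
analysis. \emph{J. Finance} \textbf{53}, 1821--1827.

\end{thebibliography}

\appendix

\section{Proofs of Section \ref{sec:mai}}\label{app:A}

We begin with a fact about linear regression. For $U\subset\I_d$ and $i\notin U$,
the regression of $X_i$ on $\bX_U$ is
\begin{equation}\label{eq:reg}
  X_i=\bb^\top\bX_U+\varepsilon,\qquad \bb=\Sigma_U^{-1}\Cov(\bX_U,X_i).
\end{equation}
The residual $\varepsilon$ is centered normal. It is uncorrelated with $\bX_U$,
hence independent of it, and $\Var(\varepsilon)>0$ because $\Sigma$ is positive
definite. Let $m(i\mid U):=\bb^\top\bone$ be the sum of the coefficients. For
$U=\emptyset$ this means $\varepsilon=X_i$ and $m(i\mid\emptyset)=0$.

\begin{lemma}\label{lem:pos}
Under the assumptions of Proposition~\ref{prop:two}(b), the coefficients in the
regression of $X_\ell$ on $\bX_{S\setminus\{\ell\}}$ are positive, and their sum is
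at least one.
\end{lemma}

\begin{proof}
For $V\subseteq\I_d$ let $W_V:=\bone^\top\Sigma_V^{-1}\bX_V=\sum_{j\in V}h_j^VX_j$,
with $W_\emptyset:=0$. Directly from this definition,
\begin{equation}\label{eq:cov}
  \Cov(W_V,X_i)=
  \begin{cases} 1, & i\in V,\\ m(i\mid V), & i\notin V.\end{cases}
\end{equation}
In \eqref{eq:reg}, take $V=U\cup\{i\}$ and compute $\Cov(W_V,\varepsilon)$ in two
ways. Expanding $\varepsilon=X_i-\bb^\top\bX_U$ gives $1-m(i\mid U)$. Expanding
$W_V$ gives $h_i^V\Cov(X_i,\varepsilon)=h_i^V\Var(\varepsilon)$. Therefore
\begin{equation}\label{eq:sign}
  h_i^{U\cup\{i\}}>0\iff m(i\mid U)<1.
\end{equation}

Now let $T=S\setminus\{\ell\}$, and let $X_\ell=\bb^\top\bX_T+\varepsilon$ be the
regression in the statement. Since $h_\ell^S\le0$, \eqref{eq:sign} gives
$\bb^\top\bone\ge1$. Fix $j\in T$ and put $U=T\setminus\{j\}$. Taking the
covariance of both sides of this regression with $W_U$, we obtain from
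\eqref{eq:cov}
\[
  m(\ell\mid U)=\sum_{i\in U}b_i+b_j\,m(j\mid U),
  \qquad\text{that is,}\qquad
  b_j\big(1-m(j\mid U)\big)=\bb^\top\bone-m(\ell\mid U).
\]
Both $U\cup\{j\}$ and $U\cup\{\ell\}$ are proper subsets of $S$, so
\eqref{eq:sign} gives $m(j\mid U)<1$ and $m(\ell\mid U)<1\le\bb^\top\bone$. Hence
$b_j>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $T=S\setminus\{\ell\}$, $u\in(0,1/2]$ and $t=t_u\ge0$.

(a) Write $\bh=\bh^S$. The density $f$ of $\bX_S$ is a positive multiple of
$\exp(-\bx^\top\Sigma_S^{-1}\bx/2)$, so
\[
  f(\bx+t\bone)=e^{-t^2\bh^\top\bone/2}\,e^{-t\bh^\top\bx}f(\bx).
\]
Integrate this identity over $\{\bx>\bzero\}$ and over $\{\bx_T>\bzero\}$, and
divide. By \eqref{eq:R},
\[
  R_{S,\ell}(u)=
  \frac{\E\big[e^{-t\bh^\top\bX_S};\,\bX_S>\bzero\big]}
       {\E\big[e^{-t\bh^\top\bX_S};\,\bX_T>\bzero\big]}
  \le
  \frac{\E\big[e^{-t\bh^\top\bX_S};\,\bX_S>\bzero\big]}
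       {\P\big(\bX_T>\bzero,\ \bh^\top\bX_S<0\big)}.
\]
The last denominator does not depend on $t$. It is positive because $f>0$ and the
open set $\{\bx_T>\bzero,\ \bh^\top\bx<0\}$ is non-empty: as $h_\ell>0$, we may
take $\bx_T=\bone$ and $x_\ell$ sufficiently negative. Since $\bh>\bzero$, we have
$\bh^\top\bX_S>0$ on $\{\bX_S>\bzero\}$, so the numerator tends to $0$ as
$t\to\infty$ by dominated convergence.

(b) By Lemma~\ref{lem:pos}, $X_\ell=\bb^\top\bX_T+\varepsilon$ with $\bb>\bzero$
and $\bb^\top\bone\ge1$. On the event $\{\bX_T>t\bone\}$ we therefore have
$X_\ell>t\,\bb^\top\bone+\varepsilon\ge t+\varepsilon$. Since $\varepsilon$ is
centered normal and independent of $\bX_T$,
\[
  R_{S,\ell}(u)=\P(X_\ell>t\mid\bX_T>t\bone)\ge\P(\varepsilon\ge0)=\tfrac12.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\bh^S>\bzero$ for all non-empty $S$, then Proposition~\ref{prop:two}(a) gives
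mutual asymptotic independence. Otherwise, choose a non-empty $S$ of least
cardinality such that $h_\ell^S\le0$ for some $\ell\in S$. Then $|S|\ge2$, because
$h^{\{\ell\}}_\ell=1$. By Proposition~\ref{prop:two}(b), $R_{S,\ell}(u)$ does not
tend to $0$ as $u\downarrow0$.
\end{proof}

\section{Proofs of Section \ref{sec:kwise}}\label{app:B}

\begin{proof}[Proof of Corollary~\ref{cor:kwise}]
There are finitely many pairs $(S,\ell)$, so (i) implies (ii). If (iii) fails, a
smallest set violating \eqref{eq:savage} has between $2$ and $k$ elements, and
Proposition~\ref{prop:two}(b) shows that (ii) fails. Finally, (iii) implies (i) by
Proposition~\ref{prop:two}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We use the correlation matrix constructed in \cite{DF}. Choose $\rho$ with
$(k-1)\rho<1<k\rho$ and $k\rho^2<1$; for instance, $\rho=2/(2k-1)$. Let $N$ and
$X_j$, $j\ne\ell$, be independent standard normal variables, and put
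\[
  X_\ell:=\rho\sum_{j\in T}X_j+\sigma N,\qquad \sigma:=\sqrt{1-k\rho^2}>0.
\]
Then $\bX$ has unit variances and a positive-definite covariance matrix $\Sigma$.

Let $1\le|S|\le k$. If $\ell\notin S$, then $\bh^S=\bone$. If $\ell\in S$, then
$n:=|S\cap T|\le k-1$, and substitution into $\Sigma_S\bh^S=\bone$ confirms that
\[
  h^S_\ell=\frac{1-n\rho}{1-n\rho^2},\qquad
  h^S_j=\frac{1-\rho}{1-n\rho^2}\quad(j\in S\cap T),
\]
with all remaining entries equal to $1$. These numbers are positive, so $C^\Sigma$
is $k$-wise asymptotically independent by Corollary~\ref{cor:kwise}.

Fix $x>0$, and take $u$ so small that $xu<1$, $t=t_u\ge0$ and $e^{-t}\le x$. By
\eqref{eq:tail}, $\overline\Phi(t+1)\le xu$, which means $t_{xu}\le t+1$. On
$\{\bX_T>t\bone\}$ we have $X_\ell>k\rho t+\sigma N$. Thus the ratio in
\eqref{eq:sep} equals
\[
  \P(X_\ell>t_{xu}\mid\bX_T>t\bone)\ \ge\ \P\big(\sigma N\ge1-(k\rho-1)t\big),
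\]
and the right-hand side tends to $1$ as $u\downarrow0$ because $k\rho>1$. This
proves \eqref{eq:sep}. Taking $x=1$ shows that $C^\Sigma$ is not $(k+1)$-wise
asymptotically independent.
\end{proof}

\end{document}
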